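# On the Actual Error Probability of Optimal Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed-confidence strategy promises to err with probability at most $\delta$, and it is optimal if it keeps this promise with the smallest asymptotic number of samples. We ask how rarely an optimal strategy can actually err. For the identification of the $m$ best among $K$ arms from a one-parameter exponential family, the answer is $\delta^{\rho+o(1)}$, for a model-dependent exponent $\rho\ge1$ that we characterize. No optimal strategy has a larger exponent on any model, and a single optimal strategy errs with probability at most $\delta^{\rho}$ on every model and for every $\delta$. For bounded rewards with distinct means, $\rho>1$ exactly when both endpoints of the support are atoms. For the best Gaussian arm, $\rho=1$ exactly when the second-best arm is unique, and $\rho=\sqrt{K-1}$ when all suboptimal arms are equal. Finally, we revisit two-armed Bernoulli bandits, whose fixed-budget complexity is known to be smaller than their fixed-confidence complexity. When actual errors are compared, this ranking is reversed on every model: our strategy is more reliable than any consistent fixed-budget strategy that uses the same average number of samples.

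## 1. Introduction

This paper is about the difference between the risk that a best-arm identification strategy guarantees and the risk that it runs. We use the framework of Kaufmann, Cappé and Garivier (2016). The distributions of $K\ge2$ arms belong to a nondegenerate exponential family with densities $\exp(\theta x-\psi(\theta))$, where $\Theta=\{\psi<\infty\}$ is open. The possible means then fill the interior $I=(\mu_-,\mu_+)$ of the convex hull of the support. We write $\theta(x)$ for the natural parameter of the distribution with mean $x$, and $d(x,y)$ for the Kullback-Leibler divergence between the distributions with means $x$ and $y$.

A bandit model is a vector $\mu\in I^K$, with ordered coordinates $\mu_{[1]}\ge\dots\ge\mu_{[K]}$. Given $1\le m<K$, let $\mathcal M$ be the set of models with $\mu_{[m]}>\mu_{[m+1]}$, and let $S(\mu)$ be the set of the $m$ best arms. A strategy draws arms adaptively, stops at an almost surely finite time $\tau$, and recommends a set $\hat S$. After $t$ rounds, arm $a$ has been drawn $N_a(t)$ times and has empirical mean $\hat\mu_a(t)$. We set $N_a=N_a(\tau)$.

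In the *fixed-confidence setting*, strategies are indexed by $\delta\in(0,1)$, and $p_\delta(\mu)=\mathbb P_\mu(\hat S\ne S(\mu))$. A family of strategies is *PAC* if $p_\delta(\mu)\le\delta$ for all $\delta$ and all $\mu\in\mathcal M$. In the *fixed-budget setting*, $\tau=t$ is prescribed. A family is *consistent* if its error probability $p^B_t(\mu)$ tends to zero for all $\mu\in\mathcal M$. The two complexities introduced by Kaufmann et al. (2016) are
$$
\kappa_C(\mu)=\inf_{\text{PAC}}\ \limsup_{\delta\to0}\frac{\mathbb E_\mu[\tau]}{\log(1/\delta)},\qquad
\kappa_B(\mu)=\inf_{\text{consistent}}\Big(\limsup_{t\to\infty}\frac1t\log\frac1{p^B_t(\mu)}\Big)^{-1}.
$$
They proved that $\kappa_C>\kappa_B$ for two Bernoulli arms. This is surprising, because sequential tests of simple hypotheses are faster than batch tests (Wald, 1945).

The two complexities are not normalized in the same way, however: $\kappa_B$ uses the actual error probability, and $\kappa_C$ uses the nominal one. The experiments of Kaufmann et al. (2016, Figure 5) report $p_\delta(\mu)$ and $\delta$ separately, which raises the question of how far apart they can be. Call a PAC family *optimal* if it attains the infimum defining $\kappa_C$ on every model of $\mathcal M$. We define the *reliability exponent*
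$$
\rho(\mu)=\sup_{\text{optimal}}\ \limsup_{\delta\to0}\frac{\log p_\delta(\mu)}{\log\delta}.
$$
If $\rho(\mu)=1$, every optimal family errs with probability $\delta^{1+o(1)}$. If $\rho(\mu)>1$, more reliability is available at no first-order cost in samples. At equal actual error, the quantity to compare with $\kappa_B$ is $\kappa_C/\rho$. We determine $\rho$ for all $K$ and $m$, and we show that every two-armed Bernoulli model satisfies
$$
\kappa_C(\mu)/\rho(\mu)<\kappa_B(\mu)<\kappa_C(\mu).
$$

### 1.1 Related Works

Building on Chernoff (1959), Garivier and Kaufmann (2016) identified $\kappa_C$ for $m=1$ and gave the optimal Track-and-Stop strategy. Their results have been extended to general identification problems (Degenne and Koolen, 2019) and general classes of distributions (Degenne and Serré, 2026). In this line of work, the error probability enters as the constraint $p_\delta\le\delta$. Balsubramani (2026) studies empirically what lower bounds lose when actual errors are replaced by their guarantee. We know of no earlier determination of the best actual error exponent of optimal strategies.

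Actual error exponents are the main object of the fixed-budget literature. Glynn and Juneja (2004) computed them for static allocations. The bounds closest to our Theorem 3 are those of Komiyama et al. (2022) and Degenne (2023). They also change measure from an alternative model to the true one, with the allocation evaluated under the alternative. With a fixed budget, no strategy has the best exponent on all models, either for two Bernoulli arms (Degenne, 2023; see also Wang et al., 2024) or for $K\ge3$ (Goldberger, 2026). We show that among optimal fixed-confidence strategies, a uniformly best exponent is attained.

Error exponents of sequential tests with composite hypotheses have been studied without a choice of arms, under other constraints on the stopping time (Pan et al., 2021; Li and Wang, 2024). For two arms, the test of Girshick (1946) stops when the cumulative difference of the rewards leaves a fixed interval. It is a Wald test for every pair of swapped means, but it is not PAC on $\mathcal M$, since with symmetric boundaries its error tends to $1/2$ as the gap vanishes.

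### 1.2 Content of the Paper

Section 2 bounds the error probability of a PAC family from below in terms of how it samples. Section 3 gives a matching algorithm, which yields the formula for $\rho$ (Corollary 5). Section 4 relates the condition $\rho=1$ to the tails of the family and treats Gaussian arms. Section 5 contains the comparison with the fixed-budget setting. The more technical proofs are in the appendices.

## 2. Generic Lower Bound on the Probability of Error

We use the standard identities $\partial_xd(x,y)=\theta(x)-\theta(y)$ and
$$
d(x,y)-d(x,z)=\int_z^y(u-x)\,\mathrm d\theta(u)=d(z,y)+(z-x)\big(\theta(y)-\theta(z)\big).\tag{1}
$$
By (1), for $w\in(0,1)$ the function $z\mapsto w\,d(x,z)+(1-w)\,d(y,z)$ has the unique minimizer $wx+(1-w)y$.

We also need the following change of measure, in which $\mathrm{kl}$ is the binary relative entropy.

**Lemma 1** (Kaufmann et al., 2016, Lemma 1). *For all $\lambda,\mu\in\mathcal M$ and every event $\mathcal E$ determined by the observations up to time $\tau$,*
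$$
\sum_a\mathbb E_\lambda[N_a]\,d(\lambda_a,\mu_a)\ge\mathrm{kl}\big(\mathbb P_\lambda(\mathcal E),\mathbb P_\mu(\mathcal E)\big).
$$

Let $\mathrm{Alt}(\lambda)=\{\mu\in\mathcal M:S(\mu)\ne S(\lambda)\}$ and
$$
C(\lambda)=\Big\{n\in\mathbb R_+^K:\ \sum_an_a\,d(\lambda_a,\mu_a)\ge1\ \text{ for all }\mu\in\mathrm{Alt}(\lambda)\Big\}.
$$
For $m=1$, the next lemma is due to Garivier and Kaufmann (2016). Appendix A gives a proof for all $m$.

**Lemma 2.** *A vector $n\in\mathbb R_+^K$ belongs to $C(\lambda)$ if and only if*
$$
\min_{z\in[\lambda_a,\lambda_b]}\big\{n_a\,d(\lambda_a,z)+n_b\,d(\lambda_b,z)\big\}\ge1\qquad\text{for all }a\notin S(\lambda),\ b\in S(\lambda).\tag{2}
$$
*The sum $|n|=\sum_an_a$ has a unique minimizer $n^*(\lambda)$ on $C(\lambda)$, and the map $n^*:\mathcal M\to(0,\infty)^K$ is continuous.*

A *profile* is a map $n:\mathcal M\to(0,\infty)^K$. It is *admissible* if $n(\lambda)\in C(\lambda)$ for all $\lambda$. A family of strategies *follows* $n$ if
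$$
\limsup_{\delta\to0}\frac{\mathbb E_\lambda[N_a]}{\log(1/\delta)}\le n_a(\lambda)\qquad\text{for all }\lambda\in\mathcal M\text{ and all }a.
$$
To a profile we associate the exponent
$$
\rho_n(\mu)=\inf_{\lambda\in\mathrm{Alt}(\mu)}\sum_an_a(\lambda)\,d(\lambda_a,\mu_a).\tag{3}
$$
We call the sum in (3) the *cost* of $\lambda$. Since $\lambda\in\mathrm{Alt}(\mu)$ is equivalent to $\mu\in\mathrm{Alt}(\lambda)$, a profile is admissible if and only if $\rho_n\ge1$ on $\mathcal M$.

**Theorem 3.** *Consider a PAC family.*

*(i) If it follows a profile $n$, then $n$ is admissible and, for every $\mu\in\mathcal M$,*
$$
\limsup_{\delta\to0}\frac{\log p_\delta(\mu)}{\log\delta}\le\rho_n(\mu).
$$

*(ii) It satisfies $\liminf_{\delta\to0}\mathbb E_\lambda[\tau]/\log(1/\delta)\ge|n^*(\lambda)|$ for all $\lambda$. If the upper limit equals $|n^*(\lambda)|$ for all $\lambda$, then the family follows $n^*$.*

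**Proof.** Let $\lambda\in\mathrm{Alt}(\mu)$ and $\mathcal E=\{\hat S=S(\lambda)\}$, so that $\mathbb P_\lambda(\mathcal E)\ge1-\delta$ and $\mathbb P_\mu(\mathcal E)\le p_\delta(\mu)$. Since $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$, Lemma 1 gives
$$
\sum_a\mathbb E_\lambda[N_a]\,d(\lambda_a,\mu_a)\ge(1-\delta)\log\frac1{p_\delta(\mu)}-\log2.\tag{4}
$$
Dividing by $\log(1/\delta)$, letting $\delta\to0$ and minimizing over $\lambda$ yields the bound in (i). Admissibility follows because $p_\delta\le\delta$.

By (4) and $p_\delta\le\delta$, every finite cluster point of the vectors $(\mathbb E_\lambda[N_a]/\log(1/\delta))_a$ lies in $C(\lambda)$. This gives the first claim of (ii). Under the additional hypothesis, these vectors remain bounded as $\delta\to0$, and each cluster point minimizes $|n|$ on $C(\lambda)$. By Lemma 2, they converge to $n^*(\lambda)$. ∎

## 3. A Matching Algorithm

Formula (3) suggests a stopping rule. An error occurs when the strategy stops with empirical means at some $\lambda\in\mathrm{Alt}(\mu)$. If each arm has by then been drawn at least $n_a(\lambda)\log(1/\delta)$ times, this has probability at most about $\delta^{\rho_n(\mu)}$. We therefore stop only when *every arm separately* has met a quota computed from the current empirical means.

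Let $\varphi(x)=e\,(2x)^Ke^{-x}$, which decreases on $[K,\infty)$ from a value larger than 1. Define the threshold $\beta(t,\delta)\ge K$ by
$$
\varphi\big(\beta(t,\delta)\big)=\delta/t^{K+1}.
$$
It increases with $t$, and for every $\eta>0$ there is a constant $C_\eta$ such that
$$
\beta(t,\delta)\le(1+\eta)\log\big(C_\eta t^{K+1}/\delta\big).\tag{5}
$$
We set $n_a(x)=+\infty$ for $x\notin\mathcal M$. The forced exploration at rate $\sqrt t$ below is borrowed from Track-and-Stop.

> **Algorithm 1: Quota($n$)**
>
> Draw each arm once. Then, for $t=K,K+1,\dots$:
> 1. Call arm $a$ *short* if $N_a(t)<\max\{\sqrt t,\ \beta(t,\delta)\,n_a(\hat\mu(t))\}$.
> 2. If no arm is short, stop and recommend $S(\hat\mu(t))$.
> 3. Otherwise, draw a short arm with the smallest $N_a(t)$.

**Theorem 4.** *Let $n$ be a continuous admissible profile. Then Quota($n$) follows $n$ and satisfies*
$$
p_\delta(\mu)\le\delta^{\rho_n(\mu)}\qquad\text{for all }\mu\in\mathcal M\text{ and }\delta\in(0,1).
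$$
*In particular, it is PAC.*

**Proof.** Appendix B shows that the algorithm stops and follows $n$. We bound the error here.

Let $\hat\mu_{a,k}$ be the mean of the first $k$ rewards of arm $a$. Fix positive integers $k_1,\dots,k_K$. Put $Y_a=k_a\,d(\hat\mu_{a,k_a},\mu_a)$ if $\hat\mu_{a,k_a}\in I$, and $Y_a=0$ otherwise. The $Y_a$ are independent, and Chernoff's bound gives $\mathbb P_\mu(Y_a\ge y)\le2e^{-y}$. Hence $\mathbb E_\mu[e^{sY_a}]\le2/(1-s)$ for $0\le s<1$. Markov's inequality with $s=1-1/x$ yields
$$
\mathbb P_\mu\Big(\sum_aY_a\ge x\Big)\le\varphi(x)\qquad(x\ge1).
$$

Write $r=\rho_n(\mu)\ge1$. For $x\ge K$ we have $r\le e^{r-1}\le(2x)^{r-1}$, and therefore $\varphi(rx)\le\varphi(x)^r$.

If the algorithm errs at time $t$, then $\hat\mu(t)\in\mathrm{Alt}(\mu)$ and no arm is short. By (3),
$$
\sum_aN_a(t)\,d(\hat\mu_a(t),\mu_a)\ge r\,\beta(t,\delta).
$$
The vector of counts at time $t$ takes at most $t^{K-1}$ values. A union bound gives
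$$
p_\delta(\mu)\le\sum_{t\ge2}t^{K-1}\Big(\frac\delta{t^{K+1}}\Big)^r\le\delta^r\sum_{t\ge2}\frac1{t^2}\le\delta^r.\qquad∎
$$

Theorems 3 and 4 determine the best error exponent for every continuous admissible profile. For $n=n^*$ they recover the known equality $\kappa_C=|n^*|$, and they show that the optimal families are exactly the PAC families that follow $n^*$. This gives our main result.

**Corollary 5.** *For every $\mu\in\mathcal M$,*
$$
\rho(\mu)=\inf_{\lambda\in\mathrm{Alt}(\mu)}\sum_{a=1}^Kn^*_a(\lambda)\,d(\lambda_a,\mu_a).
$$
*Every optimal family satisfies $p_\delta(\mu)\ge\delta^{\rho(\mu)+o(1)}$. The optimal family Quota($n^*$) satisfies $p_\delta(\mu)\le\delta^{\rho(\mu)}$ for all $\mu$ and $\delta$.*

## 4. Tightness of the Nominal Risk

### 4.1 The Role of the Tails

Call the upper end of the family *soft* if $\sup\Theta=+\infty$ and the distributions have no atom at $\mu_+$. Call it *hard* otherwise, that is, if the distributions have an exponential right tail or an atom at their largest value. The lower end is classified symmetrically. Both ends are hard for Bernoulli, binomial and geometric rewards, and both are soft for Gaussian rewards. The following lemma is proved in Appendix C.

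**Lemma 6.** *Let $u<v$ in $I$ and let $y\uparrow\mu_+$. If the upper end is soft, then $d(y,v)\to\infty$ and $d(y,u)/d(y,v)\to1$. If it is hard, this ratio has a limit larger than 1.*

At a soft end, an extreme empirical mean is thus about equally unlikely, on the logarithmic scale, under all parameters. An optimal strategy must stop drawing such an arm quickly, and this limits its reliability however large the gaps are.

**Theorem 7.** *Let $\mu\in\mathcal M$.*

*(i) If both ends are hard, then $\rho(\mu)>1$.*

*(ii) Suppose that the upper end is soft. Then $\rho(\mu)=1$ if $m\ge2$ and $\mu_{[m-1]}>\mu_{[m]}$, and also if $m=1$ and $\mu_+<\infty$.*

*(iii) Suppose that the lower end is soft. Then $\rho(\mu)=1$ if $m\le K-2$ and $\mu_{[m+1]}>\mu_{[m+2]}$, and also if $m=K-1$ and $\mu_->-\infty$.*

*In particular, suppose that the means are distinct, and that either the rewards are bounded or $2\le m\le K-2$. Then $\rho(\mu)>1$ if and only if both ends are hard.*

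**Proof.** Part (ii) is proved in Appendix C. Part (iii) follows from it by negating the rewards, which replaces $m$ by $K-m$.

For (i), fix $q\in(\mu_{[m+1]},\mu_{[m]})$ and set
$$
r_q=\min\Big\{\inf_{x<q}\frac{d(x,\mu_{[m]})}{d(x,q)},\ \inf_{y>q}\frac{d(y,\mu_{[m+1]})}{d(y,q)}\Big\}.
$$
Both ratios are continuous, exceed 1, and tend to infinity at $q$. By Lemma 6 and its mirror image, their limits at the ends of $I$ also exceed 1. Thus $r_q>1$.

Given $\lambda\in\mathrm{Alt}(\mu)$, choose $a\in S(\mu)\setminus S(\lambda)$ and $b\in S(\lambda)\setminus S(\mu)$. Let $z$ be the point of $[\lambda_a,\lambda_b]$ closest to $q$. Either $z=\lambda_a$, or $\lambda_a<z\le q<\mu_{[m]}\le\mu_a$. In both cases $d(\lambda_a,\mu_a)\ge r_q\,d(\lambda_a,z)$. Likewise $d(\lambda_b,\mu_b)\ge r_q\,d(\lambda_b,z)$. By (2), the cost of $\lambda$ is at least $r_q$. ∎

**Remark 8.** For Bernoulli arms and any $K$ and $m$, this proof gives $\rho(\mu)\ge r$, where $r>1$ solves
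$$
(1-\mu_{[m]})^{1/r}+\mu_{[m+1]}^{1/r}=1.
$$
Indeed, take $q=\mu_{[m+1]}^{1/r}$. The function $y\mapsto d(y,q^r)-r\,d(y,q)$ is concave, nonnegative at $q$ and zero at 1. So the second infimum in $r_q$ is at least $r$, and the first is handled symmetrically.

### 4.2 Gaussian Bandit Models

Ties among the suboptimal arms matter. Equal suboptimal means form the classical least favorable configuration, yet they allow the largest reliability exponent.

**Theorem 9.** *Consider Gaussian arms with a common known variance, and $m=1$. If exactly $j$ arms have mean $\mu_{[2]}$, then*
$$
\sqrt j\le\rho(\mu)\le\sqrt{K-1}.
$$
*Moreover, $\rho(\mu)=1$ if and only if $j=1$. If all suboptimal means are equal, then $\rho(\mu)=\sqrt{K-1}$.*

The proof is in Appendix C.

## 5. Comparison with the Fixed-Budget Setting

Let $K=2$ and $m=1$. For a model $(x,y)$, define $z$ between $x$ and $y$, $c>0$ and $w\in(0,1)$ by
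$$
d(x,z)=d(y,z)=c,\qquad z=wx+(1-w)y.\tag{6}
$$
Evaluating (2) at $z$ shows that $|n|\ge1/c$ on $C(x,y)$. The vector $(w,1-w)/c$ satisfies (2), because its minimum there is attained at $z$. Hence $n^*(x,y)=(w,1-w)/c$.

For the true model $\mu$, write $z_*$ and $c_*$ for the solution of (6), so that $\kappa_C(\mu)=1/c_*$. Kaufmann et al. (2016, Theorems 12 and 13) show that $\kappa_B(\mu)=1/c^*$, where $z^*$ and the Chernoff information $c^*$ are defined by $c^*=d(z^*,\mu_1)=d(z^*,\mu_2)$.

**Theorem 10.** *Consider two Bernoulli arms with $\mu_1>\mu_2$, and let $D=\log\frac{\mu_1(1-\mu_2)}{\mu_2(1-\mu_1)}$ be the log odds ratio. Then*
$$
\frac{\kappa_C(\mu)}{\kappa_B(\mu)}\;<\;\log_2\big(1+e^{D/2}\big)\;\le\;\rho(\mu)\;\le\;\frac12\log_2\frac1{(1-\mu_1)\mu_2}.
$$
*If $\mu_1+\mu_2=1$, the two bounds on $\rho(\mu)$ coincide and $\rho(\mu)=\log_2(1/\mu_2)$.*

**Proof.** The first inequality is proved in Appendix D. The last expression is the limit of the cost of $\lambda=(\epsilon,1-\epsilon)$ as $\epsilon\to0$, since both coordinates of $n^*(\lambda)$ tend to $1/(2\log2)$.

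For the middle inequality, take $\lambda=(x,y)$ with $x<y$, and let $z,c,w$ be as in (6). Exchanging the two arms together with the two outcomes preserves $D$ and the cost. We may therefore assume $z\le1/2$. Put $h=z-x<z$ and $V(u)=u(1-u)$. We claim that
$$
w\ge\tfrac12\qquad\text{and}\qquad c\le2h\log2.\tag{7}
$$
Indeed, $d(z\pm h,z)=\int_0^h(h-s)\,\mathrm ds/V(z\pm s)$, and $V(z+s)\ge V(z-s)$. So $d(z+h,z)\le c$, which gives $y-z\ge h$ and $w\ge1/2$. By convexity of $d(\cdot,z)$, we also have $c/h\le d(0,z)/z=-\log(1-z)/z\le2\log2$.

Let $v$ be the point of $[\mu_2,\mu_1]$ closest to $z$. By (1), $c$ times the cost of $\lambda$ equals
$$
w\,d(x,v)+(1-w)\,d(y,v)+\int_v^{\mu_1}w(u-x)\,\mathrm d\theta(u)+\int_{\mu_2}^v(1-w)(y-u)\,\mathrm d\theta(u).
$$
The first two terms sum to at least $c$. We have $u\ge z$ inside the range of the first integral and $u\le z$ inside that of the second. Since $(1-w)(y-z)=wh$ and $w\ge1/2$, both integrands are at least $wh+(1-w)|u-z|$.

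Set $t=\theta(u)-\theta(z)$. As $\theta(z)\le0$,
$$
\frac{|u-z|}h\ge\frac{|u-z|}z=\frac{|e^t-1|}{1+e^{\theta(z)+t}}\ge\tanh\frac{|t|}2.
$$
Using $w\ge1/2$ again, both integrands are at least
$$
\frac h2\Big(1+\tanh\frac{|t|}2\Big)=\frac h{1+e^{-|t|}}.
$$
This function increases with $|t|$, and $t$ ranges over an interval of length $D$. Its integral is smallest when that interval is centered at zero. With (7), the cost of $\lambda$ is therefore at least
$$
1+\frac{2h}c\log\frac{1+e^{D/2}}2\ge\log_2\big(1+e^{D/2}\big).\qquad∎
$$

**Corollary 11.** *Let $\mu$ be a two-armed Bernoulli model. Let $p_\delta(\mu)$ be the error probability of Quota($n^*$), and let $t_\delta=\lceil\mathbb E_\mu[\tau]\rceil$ be its rounded expected sample size. There is $\varepsilon>0$, depending only on $\mu$, such that every consistent fixed-budget family satisfies*
$$
p_\delta(\mu)\le\delta^\varepsilon\,p^B_{t_\delta}(\mu)\qquad\text{for all sufficiently small }\delta.
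$$

**Proof.** Since $t_\delta\sim\kappa_C\log(1/\delta)$, the definition of $\kappa_B$ gives $p^B_{t_\delta}\ge\delta^{\kappa_C/\kappa_B+o(1)}$. Any positive $\varepsilon<\rho-\kappa_C/\kappa_B$ will do. ∎

The fixed-budget family in Corollary 11 may be tuned to $\mu$, whereas Quota($n^*$) is the same on all models. The table evaluates the two exponents of $\delta$ from the formulas above. The first two models are those of the Bernoulli experiments of Kaufmann et al. (2016).

| $\mu$ | Best fixed-budget exponent $\kappa_C/\kappa_B$ | Exponent $\rho$ of Quota($n^*$) |
|---|---|---|
| $(0.51,\,0.5)$ | $1.000$ | between $1.014$ and $1.015$ |
| $(0.2,\,0.1)$ | $1.014$ | between $1.32$ and $1.83$ |
| $(0.9,\,0.1)$ | $1.39$ | $3.32$ |

The ratio of the two exponents is unbounded. When $\mu_2\to0$ with $\mu_1$ fixed, $\rho\to\infty$, while $c_*$ increases and $c^*\le-\log(1-\mu_1)$.

**Remark 12.** In other families the advantage of a fixed budget is real. Consider the exponential tilts of the uniform law on $[0,1]$, for which $\rho=1$ by Theorem 7. For $\mu=(u,1-u)$, symmetry gives $z_*=z^*=1/2$. As $u\to1$, identity (1) gives $c^*=d(1/2,u)\sim\theta(u)/2$ and $c_*=d(u,1/2)=o(\theta(u))$. Hence $\kappa_C/(\rho\,\kappa_B)\to\infty$.

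## 6. Conclusion

Optimal sample complexity fixes how a strategy allocates its draws on every model, and this allocation determines the smallest possible error exponent. A stopping rule with one quota per arm attains that exponent on all models at once. For two Bernoulli arms, the resulting gain over the nominal risk always exceeds the gap between the two complexities.

Our results concern exponents, so an error of order $\delta^{1+o(1)}$ may still be far below $\delta$ at moderate confidence levels. Corollary 5 holds for every family considered here, but the tail criterion of Theorem 7 leaves out some cases with unbounded rewards and $m\in\{1,K-1\}$, such as the best Poisson arm. We also do not know whether Track-and-Stop, with its usual stopping rule, attains $\rho$.

## Appendix A. Proof of Lemma 2

Assume (2) and let $\mu\in\mathrm{Alt}(\lambda)$. There exist $a\notin S(\lambda)$ and $b\in S(\lambda)$ with $\mu_a>\mu_b$. If $z$ is the point of $[\lambda_a,\lambda_b]$ closest to $\mu_a$, then $d(\lambda_a,\mu_a)\ge d(\lambda_a,z)$ and $d(\lambda_b,\mu_b)\ge d(\lambda_b,z)$. Thus $n\in C(\lambda)$.

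Conversely, replace $\lambda_a$ and $\lambda_b$ by a common value $z$. The resulting vector is a limit of vectors with distinct coordinates in which $a$ is better than $b$. These belong to $\mathrm{Alt}(\lambda)$, so $n\in C(\lambda)$ implies (2).

The left side of (2) is continuous and positively homogeneous in $n$, and it is positive exactly when $n_an_b>0$. So $C(\lambda)$ is a nonempty closed convex subset of $\mathbb R^K$ contained in $(0,\infty)^K$, and $|n|$ attains its minimum on it.

Let $n$ and $n'$ be two minimizers. Their midpoint is also a minimizer. Every arm belongs to a pair $(a,b)$ for which (2) is an equality at the midpoint, since otherwise its coordinate could be decreased. Let $z$ attain the minimum for such a pair. At $z$, the expression in braces is at least 1 for both $n$ and $n'$, and its average is 1. Hence it equals 1 for both, and $z$ is the minimizing point for both. This point is the weighted mean of $\lambda_a$ and $\lambda_b$, so $n_a/n_b=n'_a/n'_b$. As both values equal 1, $(n_a,n_b)=(n'_a,n'_b)$. This proves uniqueness.

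Finally, let $G(\lambda,n)$ be the minimum over all pairs of the left side of (2). It is jointly continuous, because $S$ is locally constant on $\mathcal M$. By homogeneity, $G(\lambda,\cdot)$ has the unique maximizer $w^*(\lambda)=n^*(\lambda)/|n^*(\lambda)|$ on the simplex. Berge's maximum theorem shows that $w^*$ is continuous, and so is $n^*(\lambda)=w^*(\lambda)/G(\lambda,w^*(\lambda))$. ∎

## Appendix B. Sample Complexity of Algorithm 1

We first show that there is $t_0\ge2K$, depending only on $K$, such that
$$
\min_aN_a(t)\ge\sqrt{t/2}\qquad\text{whenever }t_0\le t\le\tau.\tag{8}
$$
Suppose that $2K\le t\le\tau$ and $k=\min_aN_a(t)<\sqrt{t/2}$. At each time $s\in[t/2,t-1]$, the least drawn arms are short, so the next arm drawn has been drawn at most $k$ times. At most $K(k+1)$ draws have this property. Hence $t/2-1\le K(\sqrt{t/2}+1)$, which fails for large $t$.

Fix the true model $\lambda$ and $\eta\in(0,1/K)$. Choose $\epsilon>0$ such that $\|x-\lambda\|_\infty\le\epsilon$ implies $x\in\mathcal M$ and $n_a(x)\le(1+\eta)n_a(\lambda)$ for all $a$. Let $L$ be the least positive integer such that $|\hat\mu_{a,k}-\lambda_a|\le\epsilon$ for all $a$ and all $k\ge L$. By Chernoff's bound, $L$ has an exponential tail. Thus $T=\max(t_0,2L^2)$ is integrable, and it does not depend on $\delta$. By (8), $\|\hat\mu(t)-\lambda\|_\infty\le\epsilon$ for $T\le t\le\tau$.

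Let $K\le t\le\tau$. The last draw of arm $a$ up to time $t$ either occurred by time $T$, or occurred later, when the arm was short. Therefore
$$
N_a(t)\le T+1+\sqrt t+(1+\eta)\,n_a(\lambda)\,\beta(t,\delta).
$$
By (5), there is a constant $C$, independent of $t$ and $\delta$, such that
$$
N_a(t)\le T+C+\eta t+(1+\eta)^2n_a(\lambda)\log(1/\delta).\tag{9}
$$
Summing over $a$ bounds $t$. So $\tau$ is almost surely finite, and
$$
(1-K\eta)\,\tau\le K(T+C)+(1+\eta)^2|n(\lambda)|\log(1/\delta).
$$
Inserting this in (9) at $t=\tau$ and taking expectations gives
$$
\limsup_{\delta\to0}\frac{\mathbb E_\lambda[N_a]}{\log(1/\delta)}\le(1+\eta)^2\Big(n_a(\lambda)+\frac{\eta\,|n(\lambda)|}{1-K\eta}\Big).
$$
Letting $\eta\to0$ completes the proof of Theorem 4. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Lemma 6

By (1), $d(y,u)-d(y,v)=d(v,u)+(y-v)(\theta(v)-\theta(u))$.

If $\mu_+=\infty$, then $d(y,v)/y\to\sup\Theta-\theta(v)$, because $\partial_yd(y,v)=\theta(y)-\theta(v)$. The ratio therefore tends to
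$$
1+\frac{\theta(v)-\theta(u)}{\sup\Theta-\theta(v)},
$$
which equals 1 exactly when $\sup\Theta=\infty$.

If $\mu_+<\infty$, then $\sup\Theta=\infty$, and the difference above has a finite positive limit. The function $d(\cdot,v)$ is the Cramér transform of a reward $X$ with mean $v$. It tends to $-\log\mathbb P(X=\mu_+)$ at $\mu_+$, and this limit is infinite exactly when the end is soft. ∎

### C.2 Proof of Theorem 7 (ii)

Order the arms so that $\mu_1\ge\dots\ge\mu_K$, and put $b=m+1$. Obtain $\lambda$ from $\mu$ by raising $\mu_b$ to some $y>\mu_1$. Then $\lambda\in\mathrm{Alt}(\mu)$, with $S(\lambda)=\{1,\dots,m-1\}\cup\{b\}$, and its cost is $n_b^*(\lambda)\,d(y,\mu_b)$.

Fix $z\in(\mu_m,y)$. In $n^*(\lambda)$, replace coordinate $b$ by $1/d(y,z)$, and replace each coordinate $a\notin S(\lambda)$ by $\max\{n_a^*(\lambda),1/d(\mu_a,z)\}$. The new vector still satisfies (2). Indeed, for a pair $(a,b)$ the term of $b$ is at least 1 to the left of $z$, and the term of $a$ is at least 1 to its right. In the other pairs, no coordinate has decreased. Since $n^*(\lambda)$ has minimal sum, we obtain
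$$
\rho(\mu)\le d(y,\mu_b)\bigg[\frac1{d(y,z)}+\sum_{a\notin S(\lambda)}\Big(\frac1{d(\mu_a,z)}-n_a^*(\lambda)\Big)_+\bigg].\tag{10}
$$

*Case $m\ge2$.* Take $z=\mu_1$. Constraint (2) for the pair $(a,1)$ gives $n_a^*(\lambda)\ge1/d(\mu_a,\mu_1)$, so the sum in (10) vanishes. By Lemma 6, the bound tends to 1 as $y\uparrow\mu_+$.

*Case $m=1$ and $\mu_+<\infty$.* The sum in (10) is at most $K/d(\mu_1,z)$. Fix $\eta>0$. By Lemma 6, for each $z>\mu_1$ we can choose $y>z$ with $d(y,z)=\eta\,d(\mu_1,z)$. As $z\uparrow\mu_+$, we have $\theta(z)\to\infty$, and (1) gives $d(\mu_1,z)\sim(\mu_+-\mu_1)\theta(z)$ and
$$
0\le d(y,\mu_2)-d(y,z)\le\int_{\mu_2}^z(\mu_+-u)\,\mathrm d\theta(u)=o(\theta(z)).
$$
Thus (10) yields $\rho(\mu)\le1+K\eta$, and $\eta$ is arbitrary. ∎

### C.3 Proof of Theorem 9

We may assume unit variance. Let $\lambda$ have best arm $b$, and write $n=n^*(\lambda)$. Then
$$
\frac1{n_a}+\frac1{n_b}=\frac{(\lambda_b-\lambda_a)^2}2\quad(a\ne b),\qquad n_b^2=\sum_{a\ne b}n_a^2.\tag{11}
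$$
These relations appear in Glynn and Juneja (2004) and Garivier and Kaufmann (2016). The first says that all constraints (2) are active. The second follows by differentiating $|n|$ with respect to $1/n_b$.

*Upper bound.* Let $s=\sqrt{K-1}$ and let $b$ be suboptimal for $\mu$. Take $\lambda_b=Ms/(1+s)$, and $\lambda_a=-M/(1+s)$ for $a\ne b$. By (11), $n_b=2(1+s)/M^2$ and $n_a=n_b/s$. As $M\to\infty$, the cost tends to $s^2/(1+s)+s/(1+s)=s$.

*Lower bound.* Let $\lambda\in\mathrm{Alt}(\mu)$ have best arm $b$. There is a set $B$ of $j$ arms $a\ne b$ with $\mu_a\ge\mu_b$. Put
$$
e_a=\sqrt{n_a/2}\;|\lambda_a-\mu_a|,\qquad v_a=\sqrt{n_a/(n_a+n_b)},
$$
so that the cost is $Q=\sum_ae_a^2$. For $a\in B$ we have $\lambda_b-\lambda_a\le|\lambda_b-\mu_b|+|\lambda_a-\mu_a|$. By (11), this reads
$$
1\le v_ae_b+\sqrt{1-v_a^2}\;e_a.
$$
Summing over $B$ and applying the Cauchy-Schwarz inequality twice gives
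$$
j^2\le Q\Big[\Big(\sum_Bv_a\Big)^2+j-\sum_Bv_a^2\Big]\le Q\Big[j+(j-1)\sum_Bv_a^2\Big].
$$
By (11), the average of $n_a/n_b$ over $B$ is at most $1/\sqrt j$. Since $x/(1+x)$ is concave and increasing, $\sum_Bv_a^2\le j/(1+\sqrt j)$. The last bracket is then at most $j\sqrt j$, so $Q\ge\sqrt j$.

Finally, let $j=1$. Then $\rho(\mu)=1$, by the upper bound if $K=2$ and by Theorem 7 (iii) if $K\ge3$. ∎

## Appendix D. The Ratio of the Two Bernoulli Complexities

We prove the first inequality of Theorem 10. Let
$$
\Lambda(z)=\frac{1-z}{\log(1/z)}=\int_0^1z^\alpha\,\mathrm d\alpha .
$$
This function is concave, so $\Lambda(z)+\Lambda(1-z)\le1/\log2$.

**Lemma 13.** *For Bernoulli means $z<u$, let $t=|\theta(u)-\theta(z)|$ and $s=d(u,z)/|u-z|$. Then*
$$
s\ge\frac t2-\frac{t^2}{12}\qquad\text{and}\qquad\frac1s\le\frac2t+\Lambda(z).
$$
*For $u<z$, the same holds with $\Lambda(1-z)$ in place of $\Lambda(z)$.*

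**Proof.** By symmetry, assume $z<u$. The number $s$ is the expectation of $\theta(U)-\theta(z)$ for $U$ uniform on $[z,u]$. This variable has a density on $[0,t]$ proportional to the variance $V$, whose logarithmic derivative in $\theta$ is at least $-1$. It therefore dominates, in likelihood ratio order, the density proportional to $e^{-r}$ on $[0,t]$. Using $x\coth x\le1+x^2/3$,
$$
s\ge1-\frac t{e^t-1}=1+\frac t2-\frac t2\coth\frac t2\ge\frac t2-\frac{t^2}{12}.
$$

For the second inequality, fix $z$ and write $\Lambda=\Lambda(z)$. View $t$ and $f=d(u,z)$ as functions of $u\in[z,1)$, so that $f'=t$ and $t'=1/V$. We must show that
$$
F=(2+\Lambda t)f-(u-z)t
$$
is nonnegative. Differentiation gives
$$
VF'=\Lambda f+Vt+\Lambda Vt^2-(u-z),\qquad(VF')'=t\,\big[3\Lambda+(1-2u)(1+\Lambda t)\big].
$$
The bracket is positive for $u\le1/2$ and decreasing for $u\ge1/2$. It thus changes sign at most once, and only from positive to negative. Since $VF'$ vanishes at $z$, the same is true of $F'$. So $F$ is at least the smaller of its two endpoint values.

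We have $F(z)=0$. As $u\to1$, $\Lambda f-(u-z)=O\big((1-u)\log\frac1{1-u}\big)$ and $t=O\big(\log\frac1{1-u}\big)$, so $F\to2\log(1/z)>0$. ∎

Let $\Delta=\mu_1-\mu_2$. By (1), $d(\mu_1,\mu_2)+d(\mu_2,\mu_1)=\Delta D$. We compare both $c_*$ and $c^*$ with
$$
H=\frac{d(\mu_1,\mu_2)\,d(\mu_2,\mu_1)}{\Delta D}.
$$
For $z\in(\mu_2,\mu_1)$ and $i=1,2$, put $h_i=|\mu_i-z|$, $t_i=|\theta(\mu_i)-\theta(z)|$ and $s_i=d(\mu_i,z)/h_i$. Then $h_1+h_2=\Delta$, $t_1+t_2=D$ and $d(z,\mu_i)=h_i(t_i-s_i)$.

*At $z=z_*$.* Identity (1) gives $d(\mu_1,\mu_2)=\Delta t_2$ and $d(\mu_2,\mu_1)=\Delta t_1$. Moreover $h_i=c_*/s_i$. By Lemma 13,
$$
\frac H{c_*}=\frac{t_1t_2}D\Big(\frac1{s_1}+\frac1{s_2}\Big)\le2+\frac{t_1t_2}{D\log2}\le2+\frac D{4\log2}.
$$

*At $z=z^*$.* Identity (1) gives $d(\mu_1,\mu_2)=Dh_1$ and $d(\mu_2,\mu_1)=Dh_2$. Moreover $c^*/h_i=t_i-s_i$. By Lemma 13,
$$
\frac{c^*}H=\frac{c^*}D\Big(\frac1{h_1}+\frac1{h_2}\Big)=1-\frac{s_1+s_2}D\le\min\Big\{1,\ \frac12+\frac D{12}\Big\}.
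$$

Since $\kappa_C/\kappa_B=c^*/c_*$, it remains to check that
$$
\min\Big\{1,\frac12+\frac D{12}\Big\}\Big(2\log2+\frac D4\Big)<\log2+\frac D4+\log\cosh\frac D4=\log\big(1+e^{D/2}\big).
$$
For $D\ge6$, this holds because $\cosh(3/2)>2$. For $0<D\le6$, the left side equals
$$
\log2+\Big(\frac18+\frac{\log2}6\Big)D+\frac{D^2}{48},
$$
and $(\log2)/6<1/8$. The function $y\mapsto\log\cosh\sqrt y$ is concave and $\log\cosh(3/2)>3/4$, so $\log\cosh x\ge x^2/3$ on $[0,3/2]$. Taking $x=D/4$ completes the proof. ∎
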